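# A Short Convergence Proof for the Generalized Inexact Proximal Point Method under the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the convergence theorem of Bento and Soubeyran (Set-Valued Var. Anal., 23: 501–517, 2015) for an inexact proximal method regularized by a convex function of a quasi distance. As in their work, the objective is lower semicontinuous and continuous on its domain, the quasi distance is equivalent to the norm, and the regularization satisfies a curvature condition. The theorem says that if the Kurdyka–Łojasiewicz inequality holds at an accumulation point, then the iterates have finite length and converge to that point, which is critical. We consider only the steps that end where the inequality holds. Those much shorter than all earlier such steps are dominated by a geometric series, and the others by a telescoping series. This removes both parts of the usual proof: the recurrence between consecutive steps, and the trapping or compactness argument needed before it can be summed.

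**AMS Classification.** 49J52 · 49M37 · 65K10 · 90C30.

**Keywords.** Nonconvex optimization · Kurdyka–Łojasiewicz inequality · Inexact proximal algorithms · Finite length

## 1 Introduction

The proximal point method was developed for convex and monotone problems by Martinet [1] and Rockafellar [2]. Without convexity, convergence of the whole sequence can be obtained from the gradient inequalities of Łojasiewicz [3] and Kurdyka [4]; see Attouch and Bolte [5], Attouch et al. [6] and, for quasi distances, Moreno et al. [7]. Motivated by models of resistance to change, Bento and Soubeyran [8] replaced the squared distance by a convex function $\Gamma$ of a quasi distance. Their main result, [8, Theorem 3.1], concerns bounded sequences generated by the resulting inexact method for a Kurdyka–Łojasiewicz (KL) function. Under the assumptions recalled in Section 2, such a sequence has finite length and converges to a critical point. We give a simpler proof of all the assertions of that theorem.

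The standard proof has two parts. The first derives a recurrence between consecutive step lengths, of the form
$$d_{k+1}\le r\,d_k+(\text{a telescoping term}),\qquad 0<r<1,$$
valid when the $k$-th iterate lies in the neighborhood $U$ where the KL inequality holds. Summing it leaves a boundary term at every return to $U$. The second part must therefore show that the inequality is available at all late iterates. One way is to trap the sequence in $U$, by induction or a first exit argument from a suitably chosen index; see [6, 8], Frankel et al. [9] and Li et al. [10, Theorem 4.3]. Another is to study the whole set of accumulation points and make the inequality uniform near it by compactness; see [5] and Bolte et al. [11, Lemma 6]. The most concise treatment we know, that of Lewis and Tian [12, Theorems 5.4 and 6.5] for quadratic $\Gamma$ on metric spaces, uses the recurrence together with uniformization.

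Our proof needs neither part. Since the objective decreases and the desingularizing function is concave, the KL inequality at one iterate can be used to estimate a step taken at *any later time*. So we compare each step ending in $U$ with all earlier steps ending in $U$. This bounds their total length directly, however often the sequence leaves $U$ and returns. Convergence follows from the triangle inequality, and the trapping assertions of [8] become consequences of convergence.

Several ingredients are borrowed. The comparison of two step lengths against a ratio $r$, and the accompanying use of concavity, come from [5, 8], where the two steps are consecutive. Merlet and Pierre [13] also separate the steps of an implicit scheme into two classes, according to whether the objective gap is halved, for power desingularizing functions. The principle that finite length near an accumulation point forces convergence goes back to Łojasiewicz's work on gradient curves. What we have not seen elsewhere is the comparison with all earlier steps in $U$, and its use to dispense with both the recurrence and the preliminary localization.

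Section 2 fixes the setting. Section 3 states the algorithm, proves the convergence theorem and recovers the rates of [8]. Section 4 treats power regularizations, and Section 5 concludes.

## 2 The Generalized Proximal Formulation

Throughout, the function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ to be minimized is proper, lower semicontinuous, and continuous on $\operatorname{dom}f$.

**Definition 2.1.** *A quasi distance is a function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies $q(x,y)\le q(x,z)+q(z,y)$ for all $x,y,z$, and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$.*

We write $B_q(x,\epsilon)=\{y:q(x,y)<\epsilon\}$, and $B(x,\epsilon)$ for the open Euclidean ball. The next two assumptions, taken from [8], are always in force.

**Assumption 2.1.** *For some $\beta_1,\beta_2>0$ and all $x,y\in\mathbb R^n$, the quasi distance $q$ satisfies $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$.*

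**Assumption 2.2.** *The function $\Gamma:\mathbb R_+\to\mathbb R_+$ is twice differentiable, with*
$$\Gamma[0]=\Gamma'[0]=0,\qquad \Gamma'[s]>0,\quad \Gamma''[s]>0\quad (s>0),\tag{1}$$
*and the constants $r\in\,]0,1[$ and $\bar q,\rho>0$ satisfy*
$$s\,\Gamma'[s/r]\le\rho\,\Gamma[s],\qquad 0<s\le\bar q.\tag{2}$$

The constant $\rho$ is denoted $\bar\rho_\Gamma(r)$ in [8]. By (1), $\Gamma'$ is continuous and increasing, and $\Gamma$ is an increasing homeomorphism of $\mathbb R_+$. The exact generalized proximal iteration is
$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb R^n}\{f(y)+\lambda_k\Gamma[q(x^k,y)]\}.\tag{3}$$

## 3 The Inexact Method for KL Functions: Convergence to a Critical Point

### 3.1 Subdifferentials

For $x\in\operatorname{dom}f$, the Fréchet subdifferential $\hat\partial f(x)$ consists of the vectors $w$ with
$$f(y)\ge f(x)+\langle w,y-x\rangle+o(\|y-x\|)\qquad\text{as } y\to x.$$
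The limiting subdifferential $\partial f(x)$ consists of the limits of sequences $z^j\in\hat\partial f(y^j)$ with $y^j\to x$ and $f(y^j)\to f(x)$. Both sets are empty outside $\operatorname{dom}f$. A point $x$ is *critical* if $0\in\partial f(x)$. A diagonal argument gives the following standard fact; see [14, Proposition 8.7].

**Property 3.1.** *If $y^j\to x\in\operatorname{dom}f$, $f(y^j)\to f(x)$, $z^j\in\partial f(y^j)$ and $z^j\to w$, then $w\in\partial f(x)$.*

### 3.2 The algorithm

The inexact form of (3) studied in [8] is as follows.

**Algorithm 3.1.** *The data are $x^0\in\operatorname{dom}f$, $\sigma\in[0,1[$, $b>0$ and parameters $\lambda_k\in[\bar\lambda,\tilde\lambda]\subset\,]0,+\infty[$. Given $x^k$, compute $x^{k+1}$, $w^{k+1}\in\partial f(x^{k+1})$ and $v^{k+1}\in\partial q(x^k,\cdot)(x^{k+1})$ satisfying*
$$f(x^k)-f(x^{k+1})\ge\lambda_k(1-\sigma)\Gamma[q(x^k,x^{k+1})],\tag{4}$$
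$$\|w^{k+1}\|\le b\,\Gamma'[q(x^k,x^{k+1})]\,\|v^{k+1}\|.\tag{5}$$

If $x^{k+1}=x^k$, then $w^{k+1}=0$ and the algorithm stops at a critical point. As in [8], we consider a sequence $\{x^k\}$ for which this never happens, and we let $L>0$ be an upper bound for $\{\|v^k\|\}$. One can always take $L=\beta_2$, because $q(x,\cdot)$ is $\beta_2$-Lipschitz. Put
$$a:=\bar\lambda(1-\sigma),\qquad M:=\frac{bL}{a},\qquad d_k:=q(x^{k-1},x^k)>0.$$
All that we use from the algorithm is that, for $k\ge1$, we have $w^k\in\partial f(x^k)$ and
$$a\,\Gamma[d_k]\le f(x^{k-1})-f(x^k),\qquad \|w^k\|\le bL\,\Gamma'[d_k].\tag{6}$$

### 3.3 Convergence and its speed

We begin with the usual facts about accumulation points.

**Proposition 3.1.** *Let $\tilde x$ be an accumulation point of $\{x^k\}$. Then $t_k:=f(x^k)-f(\tilde x)$ decreases strictly to $0$, $d_k\to0$, $w^k\to0$, and $\tilde x$ is critical.*

*Proof.* By (6), $\{f(x^k)\}$ is strictly decreasing, so $\tilde x\in\operatorname{dom}f$ by lower semicontinuity. Continuity on $\operatorname{dom}f$ gives $t_k\to0$ along a subsequence, and hence along the whole sequence. Now (6) gives $d_k\to0$ and then $w^k\to0$. Property 3.1 yields $0\in\partial f(\tilde x)$. □

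**Definition 3.1.** *The function $f$ has the KL property at $\tilde x$ if, for some neighborhood $U$ of $\tilde x$, some $\eta\in\,]0,+\infty]$ and some continuous concave $\varphi:[0,\eta[\,\to\mathbb R_+$,*
$$\varphi(0)=0,\qquad\varphi\in C^1(]0,\eta[),\qquad\varphi'>0\ \text{ on }]0,\eta[,\tag{7}$$
$$\varphi'(f(x)-f(\tilde x))\operatorname{dist}(0,\partial f(x))\ge1\quad\text{whenever } x\in U,\ \ 0<f(x)-f(\tilde x)<\eta.\tag{8}$$

The next statement is [8, Theorem 3.1], without the hypotheses that $\{x^k\}$ is bounded and $f$ is bounded below, which are not needed. The last term of (10) has misplaced parentheses in the statement in [8]; we give the form used in the proof there.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\tilde x$ be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm 3.1. Let $U,\eta,\varphi$ satisfy (7) and (8), and let $\delta\in\,]0,\bar q[$ satisfy $B(\tilde x,\delta/\beta_1)\subset U$. Then, for every sufficiently large $k_0$,*
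$$f(\tilde x)<f(x^k)<f(\tilde x)+\eta,\qquad k\ge k_0,\tag{9}$$
$$q(\tilde x,x^{k_0})+\frac1{1-r}\Gamma^{-1}\Big[\frac{t_{k_0}}a\Big]+\frac r{1-r}\Gamma^{-1}\Big[\frac{t_{k_0-1}}a\Big]+\frac{\rho M}{1-r}\varphi(t_{k_0})<\delta,\tag{10}$$
$$x^{k_0+j}\in B_q(\tilde x,\delta),\qquad j\ge1.\tag{11}$$
*Furthermore,*
$$\sum_{k=0}^{+\infty}q(x^k,x^{k+1})<+\infty,\tag{12}$$
*and $\{x^k\}$ converges to the critical point $\tilde x$.*

*Proof.* Using Proposition 3.1, fix $N\ge1$ with $x^N\in U$, $t_N<\eta$, and $d_k\le\bar q$ for all $k>N$. Let
$$I:=\{k\ge N:\ x^k\in U\}.$$

*The steps ending in $U$ have finite total length.* Call $k\in I$ a *record* if $d_k<r\,d_j$ for all $j\in I$ with $j<k$. The first record is $N$, and each later record step is less than $r$ times the preceding one. So the record steps have total length at most $d_N/(1-r)$.

If $k\in I$ is not a record, there is $j\in I$ with $j<k$ and $d_j\le d_k/r$. Apply (8) at $x^j$. Since $t_j\ge t_{k-1}$, $\varphi'$ is nonincreasing and $\Gamma'$ is increasing, (6) gives
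$$1\le\varphi'(t_j)\|w^j\|\le bL\,\varphi'(t_{k-1})\,\Gamma'[d_k/r].$$
Multiply by $d_k$, and use in turn (2), (6) and the concavity of $\varphi$:
$$d_k\le\rho bL\,\varphi'(t_{k-1})\Gamma[d_k]\le\rho M\varphi'(t_{k-1})(t_{k-1}-t_k)\le\rho M\,[\varphi(t_{k-1})-\varphi(t_k)].$$
The differences on the right are positive, and their sum over all $k>N$ is $\varphi(t_N)$. Therefore
$$\sum_{k\in I}d_k\le\frac{d_N}{1-r}+\rho M\varphi(t_N).\tag{13}$$

*The sequence converges.* Let $u_k:=\min\{\delta,\beta_1\|x^k-\tilde x\|\}$, and take $i>N$. If $i\in I$, then $u_{i-1}\le u_i+d_i$ by the triangle inequality and Assumption 2.1. If $i\notin I$, then $u_{i-1}\le\delta=u_i$. Adding these inequalities gives
$$u_k\le u_m+\sum_{i\in I,\ i>k}d_i,\qquad N\le k<m.$$
As $\tilde x$ is an accumulation point, $\liminf_m u_m=0$. Thus $u_k$ is bounded by a tail of the convergent series (13), and $x^k\to\tilde x$.

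Consequently $I$ contains all large integers, and (13) gives (12). Finally, $q(\tilde x,x^k)\to0$, $0<t_k\to0$, and the functions $\Gamma^{-1}$ and $\varphi$ are continuous and vanish at $0$. Hence (9)–(11) hold for all large $k_0$. Criticality was shown in Proposition 3.1. □

**Remark 3.1.** The argument in [8] shows slightly more than the theorem states: *any* $k_0\ge1$ satisfying (9) and (10) also satisfies (11). This too follows from (13). By (6) and (10), we have $x^{k_0}\in B_q(\tilde x,\delta)\subset U$, $d_{k_0}\le\Gamma^{-1}[t_{k_0-1}/a]$, and $d_k\le\Gamma^{-1}[t_{k_0}/a]<\bar q$ for $k>k_0$. So we may take $N=k_0$. If $m>k_0$ were the first index with $x^m\notin B_q(\tilde x,\delta)$, then $k_0,\dots,m-1$ would lie in $I$, and (13) and (10) would give the contradiction
$$q(\tilde x,x^m)\le q(\tilde x,x^{k_0})+\frac{r}{1-r}d_{k_0}+\rho M\varphi(t_{k_0})+d_m<\delta.$$

Estimate (13) also yields the rates of [8, Theorem 3.2]. The passage to tail sums follows [5, 8]. The final convexity step is standard; compare the proof of [9, Theorem 5].

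**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1 with $\varphi(s)=s^{1-\theta}$, $\theta\in[0,1[$. If $\theta>0$, assume also that, for some $\gamma,h>0$ and all small $s>0$,*
$$\Gamma'[s]\le\gamma s^{h\theta/(1-\theta)}.\tag{14}$$

*i) The case $\theta=0$ cannot occur for an infinite sequence; that is, it forces finite termination.*

*ii) If $\theta>0$ and $h\ge1$, then $q(\tilde x,x^k)=O(Q^k)$ for some $Q\in\,]0,1[$.*

*iii) If $\theta>0$ and $h<1$, then $q(\tilde x,x^k)=O(k^{h/(h-1)})$.*

*Proof.* Throughout, $k$ is large. By Theorem 3.1 and (8), $t_k^\theta\le\|w^k\|$. Since $w^k\to0$, this proves i).

Let $\theta>0$. Then (6) and (14) give $\varphi(t_k)=O(d_k^h)$. Put $\Delta_k:=\sum_{i\ge k}d_i$ and $p:=\max\{1,1/h\}$. Taking $N=k$ in (13), we get $\Delta_k=O(d_k+d_k^h)=O(d_k^{1/p})$. Hence, for some $c\in\,]0,1[$,
$$\Delta_k-\Delta_{k+1}=d_k\ge c\,\Delta_k^p.$$
If $p=1$, then $\Delta_{k+1}\le(1-c)\Delta_k$. If $p>1$, the convexity of $s\mapsto s^{1-p}$ gives
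$$\Delta_{k+1}^{1-p}-\Delta_k^{1-p}\ge(p-1)\Delta_k^{-p}(\Delta_k-\Delta_{k+1})\ge(p-1)c,$$
so $\Delta_k=O(k^{-1/(p-1)})=O(k^{h/(h-1)})$. Since Assumption 2.1 gives $q(\tilde x,x^k)\le(\beta_2/\beta_1)\Delta_{k+1}$, items ii) and iii) follow. □

## 4 Application. Power Resistance to Change

The leading example of [8] is $\Gamma[s]=s^\alpha$ with $\alpha>1$, which models weak resistance to small changes. Condition (2) holds with $r=1/2$, $\rho=\alpha2^{\alpha-1}$ and any $\bar q$. Let $\tilde x$ be an accumulation point at which (7) and (8) hold. For any $N\ge1$ with $x^N\in U$ and $t_N<\eta$, estimate (13) becomes
$$\sum_{k\ge N,\ x^k\in U}q(x^{k-1},x^k)\le2\,q(x^{N-1},x^N)+\alpha2^{\alpha-1}M\,\varphi\big(f(x^N)-f(\tilde x)\big).$$
In the language of [8], this bounds the total cost of the changes that end near the habit $\tilde x$, even if the agent moves away from it in between. No smallness condition such as (10) is required.

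If $\varphi(s)=s^{1-\theta}$ with $0<\theta<1$, then (14) holds with $h=(\alpha-1)(1-\theta)/\theta$. Theorem 3.2 then gives the two regimes found in [8]. The error decays geometrically when $\alpha(1-\theta)\ge1$, and otherwise
$$q(\tilde x,x^k)=O\Big(k^{-\frac{(\alpha-1)(1-\theta)}{1-\alpha(1-\theta)}}\Big).$$

## 5 Conclusion

The theorem of Bento and Soubeyran follows from the single estimate (13), which is the sum of a geometric bound and a telescoping bound. The estimate does not require the indices in $I$ to be consecutive, so there is no need to show beforehand that the iterates stay in the KL neighborhood. Taking $\Gamma[s]=s^2$ and $q(x,y)=\|x-y\|$ gives the same simplification in the quadratic setting of [6].
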